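# When Does Less Discounting Lower the Ergodic Cost of a Controlled Diffusion?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ergodic control problems are often solved, or learned, by optimizing a discounted cost with a small discount rate. We study the resulting excess average cost as a function of the rate, for a fixed nondegenerate diffusion on $\mathbb R^d$ with controlled drift. For a compact action set and uniformly stable dynamics, we show that every continuous nonnegative function vanishing at zero is, up to an arbitrarily small uniform error, the loss curve of some state cost. Policies from convergent quantized Q-learning inherit this behavior. For unconstrained actions with a uniformly convex control cost, we determine exactly when the curve is monotone for every state cost. The uncontrolled diffusion must be reversible, and the control cost must be a constant multiple of the relative entropy rate. In that case the area under the loss, plotted against the horizon, is an explicit relative entropy.

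## 1. Introduction

This paper concerns the price of replacing an ergodic control problem by a discounted one. The state follows
$$dX_t=b(X_t,U_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_t\in\mathbb R^d. \tag{1}$$
Take a policy that is optimal for the discount rate $\alpha$ and run it forever. We call the excess of its average cost over the optimal average cost its *loss*.

Bayraktar, Kara, Pradhan and Yüksel (2026) prove that the loss tends to zero with $\alpha$, and they base their ergodic Q-learning method on this fact. Their simulations plot the average cost against the discount factor, and they describe its decrease as expected. Their theorems, however, concern only the limit. We ask about the curve:

*For which diffusions can less discounting be relied on to lower the average cost, whatever the state cost?*

Several earlier works bear on this question. Optimality for small rates goes back to Blackwell (1962); see Jasso-Fuentes and Hernández-Lerma (2009) for diffusions. Individual non-monotone examples are known. Smallwood (1966) showed that a policy can be optimal on a disconnected set of discount factors. The recent study *Beyond 0.99* (2026) observes monotone throughput in all its production models and gives a finite counterexample. In discounted linear-quadratic control, stability can be lost and then regained as the discount factor grows (de Brusse et al., 2025).

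Related questions arise in deterministic growth theory. Burmeister and Turnovsky (1972) study how steady-state consumption responds to the interest rate. Boldrin and Montrucchio (1986) realize arbitrary smooth maps as optimal policies under heavy discounting.

These counterexamples are built by choosing the model. Here the dynamics and the control cost are given, and only the state cost varies. The two main contributions, both new to our knowledge, are:

- a density theorem for loss curves, valid for every nontrivial model satisfying the assumptions of Bayraktar et al. (2026);
- a necessary and sufficient condition for monotonicity when actions are unconstrained.

The condition selects the reversible members of the linearly solvable class of Kappen (2005) and Todorov (2009). Its sufficiency rests on a known link: an entropy term in a Fisher-regularized energy appears as a discount term in the associated HJB equation (Claisse et al., 2023, Sections 2 and 3). The main work lies in proving necessity.

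### 1.1 Models, Assumptions, and Cost Criteria

Let $a=\frac12\sigma\sigma^{\mathsf T}$ and $\mathcal L_\zeta u=\operatorname{Tr}(a\nabla^2u)+b(\cdot,\zeta)\cdot\nabla u$. For a non-anticipative control $U$ with values in the action set $\mathbb U$, put
$$J_\alpha(x,U)=\mathbb E_x\int_0^\infty e^{-\alpha t}c(X_t,U_t)\,dt,\qquad 
\mathscr E_x(c,U)=\limsup_{T\to\infty}\frac1T\,\mathbb E_x\int_0^Tc(X_t,U_t)\,dt.$$
Write $V_\alpha=\inf_UJ_\alpha(\cdot,U)$ and $\mathscr E^*(c)=\inf_{x,U}\mathscr E_x(c,U)$.

Controls may be relaxed, with $b$ and $c$ extended by integration. A stationary policy is a measurable map $v:\mathbb R^d\to\mathcal P(\mathbb U)$. It is *$\alpha$-optimal* if $J_\alpha(\cdot,v)=V_\alpha$. We omit $x$ from $\mathscr E_x$ when the value does not depend on it.

**Compact actions.** Here $\mathbb U$ is a compact convex subset of a Euclidean space.

- **(A1)** $b$ and $\sigma$ are bounded and Lipschitz.
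- **(A2)** $a$ is uniformly positive definite on each ball.
- **(A3)** $c$ is bounded and Lipschitz.
- **(A4)** Some inf-compact $\mathcal V\in C^2$ with $\mathcal V\ge1$ satisfies $\mathcal L_\zeta\mathcal V\le C_0-C_1\mathcal V$ for all $\zeta$, where $C_0,C_1>0$.
- **(A5)** $b(x,\zeta)\ne b(x,\zeta')$ for some $x,\zeta,\zeta'$.

The hypotheses of Bayraktar et al. (2026) imply (A1)–(A4). We do not require $c\ge0$, since adding a constant changes no loss. Assumption (A5) says that the control has some effect.

**Unconstrained actions.** Here $\mathbb U$ is a whole Euclidean space, and $\lambda>0$ is a constant.

- **(B1)** $b(x,\zeta)=b_0(x)+B(x)\zeta$ with $B\not\equiv0$. The functions $b_0,B,\sigma$ are smooth, and $B,\sigma$ are bounded and Lipschitz. Moreover $a\ge\lambda I$ and $x\cdot b_0(x)\le C-\lambda|x|^2$.
- **(B2)** $c(x,\zeta)=q(x)+\ell(\zeta)$, where $q$ is bounded and Lipschitz. The function $\ell$ is smooth, with $\ell(0)=0$, $\nabla\ell(0)=0$ and $\nabla^2\ell\ge\lambda I$.

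We use the Itô–Krylov formula, the interior $W^{2,p}$, Hölder and Harnack estimates (Gilbarg and Trudinger, 2001), and the following standard facts.

**(F1)** Under (A1)–(A4), $V_\alpha$ is the unique bounded $C^2$ solution of $\alpha V=\min_\zeta[\mathcal L_\zeta V+c(\cdot,\zeta)]$. A stationary $v$ is $\alpha$-optimal if and only if $v(x)$ is carried by the minimizers for a.e. $x$. Some stationary policy attains $\mathscr E^*(c)$. See Arapostathis et al. (2012, Theorems 3.5.6, 3.7.11 and 3.7.12).

**(F2)** Let $\mathcal L$ be a nondegenerate diffusion generator with Lipschitz $a$ and locally bounded drift. Suppose $\mathcal L\mathcal V\to-\infty$ at infinity for some inf-compact $\mathcal V$. Then the diffusion is ergodic. Its invariant law has a positive continuous density in $W^{1,p}_{\rm loc}$, and it is the only probability measure $\mu$ with $\mu(\mathcal Lu)=0$ for all $u\in C_c^\infty$. See Bogachev et al. (2015).

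### 1.2 Main Results

(i) **Arbitrary loss curves** (Theorem 4). Under (A1)–(A5), let $g\ge0$ be continuous on $[0,A]$ with $g(0)=0$. Adding a compactly supported Lipschitz state cost makes the loss curve as close to $g$ as we like.

(ii) **Characterization of monotonicity** (Theorem 11). Under (B1)–(B2), the loss is monotone for all state costs if and only if the uncontrolled process is reversible and the cheapest way to add a drift $f$ costs $f\cdot a^{-1}f/(4\kappa)$, for a constant $\kappa>0$.

(iii) **An identity for the loss** (Proposition 6). In the monotone case, the integral of the loss over all horizons $1/\alpha$ is a relative entropy divided by $2\kappa$.

(iv) **Learning** (Theorem 13). Policies learned at finitely many prescribed discount rates can be ranked by average cost in any order.

**Notation.** We write $\|\cdot\|$ for the supremum norm, $\mu(k)=\int k\,d\mu$, and $\mathscr B_r$ for the open ball of radius $r$ about the origin. The arrow $\rightharpoonup$ denotes weak-$*$ convergence in $L^\infty$. Sobolev exponents satisfy $d<p<\infty$.

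## 2. Planning I: Compact Actions and Arbitrary Loss Curves

Throughout this section (A1)–(A5) hold and $A>0$ is fixed. The state cost will have two parts. One prescribes how $\nabla V_\alpha$ depends on $\alpha$ at finitely many points. The other makes the policy nearly independent of $\alpha$ away from those points.

### 2.1 Uniform Estimates for Stationary Policies

Let $\mathfrak F$ be the set of closed-loop drifts $b(\cdot,v(\cdot))$. These are the measurable $f$ with $f(x)\in\operatorname{conv}b(x,\mathbb U)$ a.e., so $\mathfrak F$ is convex and weak-$*$ compact. For $f\in\mathfrak F$, let $\mathcal L^f$, $\mu_f$ and $m_f$ be the generator, invariant law and invariant density. For $k\in L^\infty$ and $\alpha\in[0,A]$, define
$$R^f_\alpha k(x)=\int_0^\infty e^{-\alpha t}\big(\mathbb E^f_xk(X_t)-\mu_f(k)\big)\,dt .$$

**Lemma 1.**

(i) *The function $u=R^f_\alpha k$ solves $(\alpha-\mathcal L^f)u=k-\mu_f(k)$. Uniformly in $\alpha$ and $f$,*
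$$|u|\le C\mathcal V^{1/2}\|k\|,\qquad \|u\|_{W^{2,p}(\mathscr B_r)}\le C_{r,p}\|k\|.$$
*Any $W^{2,p}_{\rm loc}$ solution that is $O(\mathcal V^{1/2})$ differs from $u$ by a constant.*

(ii) *If $u\in W^{2,p}_{\rm loc}$ is $O(\mathcal V^{1/2})$ and $\mathcal L^fu$ is bounded, then $\mu_f(\mathcal L^fu)=0$.*

(iii) *Give $[0,A]\times\mathfrak F\times\{\|k\|\le K\}$ the weak-$*$ topology in the last two factors. On this compact metrizable space, $\mu_f(k)$, $m_f$ and $\nabla R^f_\alpha k$ are continuous, the last two for locally uniform convergence. Hence they are uniformly continuous.*

**Proof.** By (A4), $\mathbb E_x\mathcal V(X_t)\le e^{-C_1t}\mathcal V(x)+C_0/C_1$ and $\mu_f(\mathcal V)\le C_0/C_1$. On each ball, $\mathcal L^f$ can be written in divergence form with coefficients bounded uniformly in $f$. The time-one density of the process killed on leaving the ball is therefore bounded below on smaller concentric balls, uniformly in $f$ (Aronson, 1968). The constants in Harris's theorem depend only on these drift and minorization bounds (Hairer and Mattingly, 2011). Thus
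$$|\mathbb E^f_xk(X_t)-\mu_f(k)|\le\min\{2,\,C\mathcal V(x)e^{-t/C}\}\,\|k\|.$$
This gives the pointwise bound. For $\alpha>0$ the equation is the resolvent equation, and interior estimates give the Sobolev bound. The case $\alpha=0$ follows by letting $\alpha\downarrow0$.

For stopping times $\tau$ we have $\mathbb E_x\mathcal V(X_{t\wedge\tau})\le\mathcal V(x)+C_0t$. By uniform integrability, localization can be removed from the Itô–Krylov formula for the functions in (i) and (ii). Integrating that formula against $\mu_f$ proves (ii). The difference $z$ of two solutions in (i) satisfies $z(x)=e^{-\alpha t}\mathbb E^f_xz(X_t)$. Letting $t\to\infty$ shows that $z$ is constant.

For (iii), let $\alpha_n\to\alpha$, $f_n\rightharpoonup f$ and $k_n\rightharpoonup k$. By the Harnack and Hölder estimates and tightness, a subsequence of $m_{f_n}$ converges locally uniformly and in $L^1$. The limit solves the stationary equation for $\mathcal L^f$, so it is $m_f$ by (F2). Hence $\mu_{f_n}(k_n)\to\mu_f(k)$. By (i), a subsequence of $R^{f_n}_{\alpha_n}k_n$ converges weakly in $W^{2,p}_{\rm loc}$ and strongly in $C^1_{\rm loc}$. Its limit solves the limiting equation, so its gradient is $\nabla R^f_\alpha k$. ∎

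If a stationary policy $v$ has invariant law $\mu_v$, Fubini's theorem gives
$$\mathscr E(c,v)=\alpha\,\mu_v(J_\alpha(\cdot,v))\ge\alpha\,\mu_v(V_\alpha), \tag{2}$$
with equality when $v$ is $\alpha$-optimal. Apply this to an $\alpha$-optimal $v$ and an ergodic optimal $v^*$. Lemma 1(i) yields
$$0\le\mathscr E(c,v)-\mathscr E^*(c)\le\alpha(\mu_v-\mu_{v^*})(V_\alpha)\le C\alpha\|c\|. \tag{3}$$

### 2.2 Prescribing the Dependence on the Discount Rate

**Lemma 2.** *Fix $f\in\mathfrak F$ and distinct points $x_1,\dots,x_N$. As $\varphi$ ranges over $C_c^\infty$, the maps $\alpha\mapsto(\nabla R^f_\alpha\varphi(x_j))_{j\le N}$ are dense in $C([0,A];\mathbb R^{dN})$.*

**Proof.** Let $\nu_1,\dots,\nu_N$ be $\mathbb R^d$-valued measures on $[0,A]$ that together annihilate these maps. For $n\ge0$, set
$$\Lambda_n(k)=\sum_j\int\alpha^n\,\nabla R^f_\alpha k(x_j)\cdot\nu_j(d\alpha),\qquad y_{n,j}=\int\alpha^n\,\nu_j(d\alpha).$$
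By Lemma 1, each $\Lambda_n$ is bounded and sequentially weak-$*$ continuous on $L^\infty$. It therefore vanishes identically if it vanishes on $C_c^\infty$. In particular $\Lambda_0=0$.

For $\varphi\in C_c^\infty$ we have $R^f_\alpha\mathcal L^f\varphi=\alpha R^f_\alpha\varphi-\varphi+\mu_f(\varphi)$. If $\Lambda_n=0$, it follows that
$$\Lambda_{n+1}(\varphi)=\sum_jy_{n,j}\cdot\nabla\varphi(x_j).$$
The left side is bounded by $C\|\varphi\|$. The right side has such a bound only if every $y_{n,j}$ is zero, and then $\Lambda_{n+1}=0$. By induction all moments of the $\nu_j$ vanish, so $\nu_j=0$. The Hahn–Banach theorem completes the proof. ∎

### 2.3 Freezing the Policy Outside a Compact Set

Put $\beta(x,p)=\min_\zeta b(x,\zeta)\cdot p$. This function is concave in $p$, hence differentiable at a.e. $p$. By Fubini's theorem and (A5), we can fix a vector $e$ with two properties:

- $\beta(x,\cdot)$ is differentiable at $e$ and at $-e$ for a.e. $x$;
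- the continuous function $w(x)=\max_\zeta b(x,\zeta)\cdot e-\min_\zeta b(x,\zeta)\cdot e$ is positive somewhere.

For a.e. $x$, all minimizers of $\zeta\mapsto\pm b(x,\zeta)\cdot e$ then have the same drift $b^\pm(x)$. Let $c^\pm(x)$ be the smallest cost among these minimizers, and set
$$\bar b=\tfrac12(b^++b^-)\in\mathfrak F,\qquad \bar c=\tfrac12(c^++c^-).$$
Given a compact set $G$ and a stationary policy $v$, define
$$(f_v,k_v)=\big(b(\cdot,v),\,c(\cdot,v)\big)\ \text{ on }G,\qquad (f_v,k_v)=(\bar b,\bar c)\ \text{ off }G. \tag{4}$$

**Lemma 3.** *For every compact $G$ and $\eta>0$ there is a compactly supported Lipschitz function $q$ with the following property. For the cost $c+q$, every $\alpha\in(0,A]$ and every $\alpha$-optimal $v$ satisfy*
$$|\mathscr E(c+q,v)-\mu_{f_v}(k_v)|\le\eta,\qquad \sup_G|\nabla V_\alpha-\nabla R^{f_v}_\alpha k_v|\le\eta .$$

The proof uses potential-based cost shaping (Ng et al., 1999) with a small but steep potential.

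**Proof.** By Lemma 1(iii), choose $\mathscr B_r\supset G$ so large that altering a pair $(f,k)\in\mathfrak F\times\{\|k\|\le\|c\|\}$ outside $\mathscr B_r$ changes $\mu_f(k)$, and $\nabla R^f_\alpha k$ on $G$, by at most $\eta/2$. Let $D=\mathscr B_r\setminus G$.

*Step 1: the cost.* Take $\chi_n\in C_c^\infty(D;[0,1])$ equal to one on open sets increasing to $D$. Take smooth 1-periodic $\tau_n$ with $|\tau_n|\le1$, with slope $1$ on $[\frac1n,\frac12-\frac1n]$ and slope $-1$ on $[\frac12+\frac1n,1-\frac1n]$. Define
$$\theta_n(x)=n^{-1}\chi_n(x)\,\tau_n(n^2e\cdot x),\qquad q_n=-\operatorname{Tr}(a\nabla^2\theta_n)-\beta(\cdot,\nabla\theta_n).$$
Then $\|\theta_n\|\le1/n$. Also $\nabla\theta_n=\pm ne$ on disjoint sets $D_n^\pm\subset D$ with $\mathbf 1_{D_n^\pm}\rightharpoonup\frac12\mathbf 1_D$.

Let $P_n(x,\zeta)=b(x,\zeta)\cdot\nabla\theta_n-\beta(x,\nabla\theta_n)$, so that $\min_\zeta P_n=0$ and $q_n=P_n-\mathcal L_\zeta\theta_n$. If $V_\alpha$ is the value function for $c+q_n$, then $\tilde V=V_\alpha-\theta_n$ solves
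$$\alpha\tilde V+\alpha\theta_n=\min_\zeta\big[\mathcal L_\zeta\tilde V+c+P_n\big], \tag{5}$$
with the same minimizers as the original HJB equation.

*Step 2: a uniform gradient bound.* Put $H_n(x,p)=\min_\zeta[b\cdot p+c+P_n]$. Then $|H_n(x,0)|\le\|c\|$. The difference $H_n(x,p)-H_n(x,0)$ lies between $\min_\zeta b\cdot p$ and $\max_\zeta b\cdot p$. So for some $f'\in\mathfrak F$, equation (5) reads
$$(\alpha-\mathcal L^{f'})\tilde V=H_n(\cdot,0)-\alpha\theta_n .$$
Lemma 1(i) gives $|\nabla\tilde V|\le C$ on $\mathscr B_r$, uniformly in $n$ and $\alpha$. Comparison with an action for which $P_n=0$ shows that $P_n\le C$ at every minimizer in (5).

*Step 3: the limit.* Take any $\alpha_n\in(0,A]$ and any $\alpha_n$-optimal $v_n$ for $c+q_n$. Put $f_n=b(\cdot,v_n)$ and $k_n=(c+P_n)(\cdot,v_n)$. These are uniformly bounded, and
$$\mathscr E(c+q_n,v_n)=\mu_{f_n}(k_n),\qquad \nabla V_{\alpha_n}=\nabla R^{f_n}_{\alpha_n}(k_n-\alpha_n\theta_n)\ \text{ on }G. \tag{6}$$

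Fix $x$ at which $b^\pm$ are defined, and let $P^\pm(\zeta)=\pm b(x,\zeta)\cdot e-\beta(x,\pm e)$. Suppose $\zeta_n$ minimizes $b(x,\cdot)\cdot p_n+c(x,\cdot)+nP^\pm$, where $|p_n|\le C$. Every limit point of $\zeta_n$ is a zero of $P^\pm$. Hence $b(x,\zeta_n)\to b^\pm(x)$ and $\liminf c(x,\zeta_n)\ge c^\pm(x)$. Comparison with an action attaining $c^\pm(x)$ gives
$$c(x,\zeta_n)+nP^\pm(\zeta_n)\le c^\pm(x)+(b^\pm(x)-b(x,\zeta_n))\cdot p_n .$$
So the left side tends to $c^\pm(x)$.

By dominated convergence, $(|f_n-b^\pm|+|k_n-c^\pm|)\mathbf 1_{D_n^\pm}\to0$ in $L^1$. Therefore $(f_n,k_n)\rightharpoonup(\bar b,\bar c)$ on $D$. By Lemma 1(iii), we may replace $(f_n,k_n)$ by $(\bar b,\bar c)$ on $D$ in (6), and drop $\alpha_n\theta_n$, with an error tending to zero.

Since $\alpha_n$ and $v_n$ were arbitrary, this error is below $\eta/2$ for large $n$, uniformly in $\alpha$ and $v$. The resulting pair agrees with (4) on $\mathscr B_r$, and its cost is bounded by $\|c\|$. The choice of $r$ finishes the proof. ∎

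### 2.4 Density of the Loss Curves

**Theorem 4.** *Assume (A1)–(A5). Let $g:[0,A]\to[0,\infty)$ be continuous with $g(0)=0$, and let $\varepsilon>0$. There is a compactly supported Lipschitz function $q$ on $\mathbb R^d$ such that*
$$\big|\mathscr E(c+q,v)-\mathscr E^*(c+q)-g(\alpha)\big|\le\varepsilon$$
*for every $\alpha\in(0,A]$ and every $v$ that is $\alpha$-optimal for $c+q$.*

**Proof.** We prove the bound with $6\varepsilon$. Write $\bar\mu,\bar m,\bar R_\alpha$ for the objects associated with $\bar b$. Choose $N\ge1$ with $N\varepsilon\ge\max g$, and distinct points $x_1,\dots,x_N$ at which $w>0$. Put
$$\lambda_j=\frac{\varepsilon}{\bar m(x_j)\,w(x_j)},\qquad t_j(\alpha)=\lambda_j\Big(1-\frac{g(\alpha)}{j\varepsilon}\Big).$$
For $\eta>0$, Lemma 2 gives $\varphi\in C_c^\infty$ with
$$|\nabla\bar R_\alpha\varphi(x_j)-t_j(\alpha)e|\le\eta\qquad\text{for all }j\text{ and }\alpha\in[0,A].$$

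For small $\delta>0$, let $G_j$ be the closed ball of volume $\delta$ about $x_j$, and let $G=\bigcup_jG_j$. Apply Lemma 3 to the cost $c+\varphi/\delta$ with tolerance $\delta$. Let $q$ be $\varphi/\delta$ plus the function it provides. We keep the notation (4) for the original $c$, so the pair in Lemma 3 is $(f_v,\,k_v+\varphi/\delta)$.

Below, constants in $O(\eta)$ do not depend on $\eta,\delta,\alpha,v$. The symbol $o(1)$ refers to $\delta\to0$ with $\eta$ fixed, uniformly in $\alpha$ and $v$.

The pair $(f_v,k_v)$ differs from $(\bar b,\bar c)$ on a set of volume at most $N\delta$. By Lemmas 1 and 3, $\mu_{f_v}(k_v)=\bar\mu(\bar c)+o(1)$, and on $G_j$,
$$m_{f_v}=\bar m(x_j)+o(1),\qquad \delta\,\nabla V_\alpha=t_j(\alpha)e+O(\eta)+o(1). \tag{7}$$

Let $u=\bar R_0\varphi$. Then $\mathcal L^{f_v}u=\bar\mu(\varphi)-\varphi+(f_v-\bar b)\cdot\nabla u$, so Lemma 1(ii) gives
$$\mu_{f_v}(\varphi)=\bar\mu(\varphi)+\int_G(f_v-\bar b)\cdot\nabla u\;m_{f_v}\,dx .$$
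On $G_j$ we have $\nabla u=\lambda_je+O(\eta)+o(1)$. Consequently
$$\mathscr E(c+q,v)=K_\delta+\sum_{j=1}^NI_j+O(\eta)+o(1),$$
where $K_\delta$ does not depend on $\alpha$ or $v$, and
$$I_j=\frac{\varepsilon}{w(x_j)}\cdot\frac1\delta\int_{G_j}\big[b(x,v(x))\cdot e-\beta(x,e)\big]\,dx\ \in[0,\varepsilon+o(1)].$$

For each $\alpha$, all but at most one $j$ satisfy $|g(\alpha)-j\varepsilon|\ge\varepsilon/2$. For these indices $|t_j(\alpha)|\ge\lambda_j/(2N)$. The policy $v$ minimizes $b\cdot\delta\nabla V_\alpha+\delta c$. By (7), it therefore minimizes $t_j(\alpha)\,b\cdot e$ on $G_j$ up to $O(\eta)+o(1)$. So for these indices
$$I_j=\varepsilon\,\mathbf 1\{j\varepsilon<g(\alpha)\}+O(\eta)+o(1).$$
It follows that $|\sum_jI_j-g(\alpha)|\le2\varepsilon+O(\eta)+o(1)$.

Choosing first $\eta$ and then $\delta$ small, we obtain $|\mathscr E(c+q,v)-K_\delta-g(\alpha)|\le3\varepsilon$ for all $\alpha$ and $v$. Letting $\alpha\downarrow0$ and using (3) gives $|\mathscr E^*(c+q)-K_\delta|\le3\varepsilon$. ∎

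The costs constructed here are large and oscillatory. By (3), a large cost is unavoidable when $g$ rises steeply. No analogue of the theorem holds for a fixed finite MDP, where deterministic stationary policies give a bounded number of distinct losses.

## 3. Planning II: Unconstrained Actions and a Characterization of Monotonicity

Throughout this section (B1)–(B2) hold. Let $\mathcal L_0$, $\mu_0$ and $m_0$ be the generator, invariant law and smooth invariant density of the uncontrolled process. Its stationary current is $\mathsf j=b_0m_0-\operatorname{div}(am_0)$. It satisfies
$$\operatorname{div}\mathsf j=0,\qquad m_0\,\mathcal L_0u=\operatorname{div}(m_0\,a\nabla u+u\,\mathsf j). \tag{8}$$
The process is reversible exactly when $\mathsf j\equiv0$.

Define $H(x,p)=\min_\zeta[p\cdot B(x)\zeta+\ell(\zeta)]$. This function is smooth, $H$ and $H_p$ vanish at $p=0$, and $H_{pp}$ is bounded. The condition for monotonicity will be
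$$\mathsf j\equiv0\quad\text{and}\quad H(x,p)=-\kappa\,p\cdot a(x)p\ \text{ for a constant }\kappa>0. \tag{R}$$
By convex duality, the second part says that the cheapest way to add a drift $f$ costs $f\cdot a^{-1}f/(4\kappa)$. This is $1/\kappa$ times the Girsanov entropy rate.

### 3.1 The Discounted Problem

**Lemma 5.** *The value function $V_\alpha$ is the unique bounded $C^2$ solution of*
$$\alpha V=\mathcal L_0V+H(\cdot,\nabla V)+q. \tag{9}$$
*The minimizing feedback $v_\alpha$ is optimal. It has a unique invariant law $\mu_\alpha$, and*
$$\mu_\alpha(|x|^2)\le C(1+\|\alpha V_\alpha-q\|),\qquad 
\rho(\alpha):=\mathscr E(c,v_\alpha)=\mu_\alpha(c(\cdot,v_\alpha))=\alpha\,\mu_\alpha(V_\alpha). \tag{10}$$
*Here $C$ does not depend on $\alpha$ or $q$.*

**Proof.** On each ball, (9) with zero boundary data is uniformly elliptic with quadratic growth in the gradient. The maximum principle bounds solutions by $\|q\|/\alpha$. Classical solvability and interior estimates (Ladyzhenskaya and Ural'tseva, 1968, Chapter 4) then give a bounded $C^2$ solution $V$ on $\mathbb R^d$.

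For its minimizing feedback $v$,
$$\mathcal L_vV=\alpha V-q-\ell(v),\qquad \mathcal L_v|x|^2\le C-\lambda|x|^2+C\ell(v).$$
Hence $\mathcal L_v(|x|^2+CV)\le C+C\|\alpha V-q\|-\lambda|x|^2$. This gives non-explosion, ergodicity and the moment bound.

Itô's formula, with localization and monotone convergence, gives $V=J_\alpha(\cdot,v)\le J_\alpha(\cdot,U)$ for every $U$. This applies to any bounded solution, which proves uniqueness. The same formula gives
$$\mathbb E_x\int_0^Tc(X_t,v(X_t))\,dt=V(x)-\mathbb E_xV(X_T)+\alpha\,\mathbb E_x\int_0^TV(X_t)\,dt,$$
and the identities in (10) follow. ∎

### 3.2 Sufficiency and an Identity for the Loss

Write $\operatorname{Ent}(\nu|\mu)$ for relative entropy. Since $\|\alpha V_\alpha\|\le\|q\|$, the laws $\mu_\alpha$ are tight by (10).

**Proposition 6.** *Assume (R). Then $\rho$ is nondecreasing, and it is strictly increasing unless $q$ is constant. If $\mu_*$ is any weak limit point of $\mu_\alpha$ as $\alpha\downarrow0$, then, in $[0,\infty]$,*
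$$\int_0^\infty\big(\rho(1/T)-\mathscr E^*(c)\big)\,dT=\frac1{2\kappa}\operatorname{Ent}(\mu_*|\mu_0). \tag{11}$$

**Proof.** The optimal drift is $b_0-2\kappa a\nabla V_\alpha$, so $\mu_\alpha\propto e^{-2\kappa V_\alpha}\mu_0$. Put $S(\nu)=\operatorname{Ent}(\nu|\mu_0)/(2\kappa)$ and $\Psi(\alpha)=\rho(\alpha)+\alpha S(\mu_\alpha)$. For every probability measure $\nu$, the Gibbs identity gives
$$\alpha\nu(V_\alpha)+\alpha S(\nu)=\Psi(\alpha)+\frac{\alpha}{2\kappa}\operatorname{Ent}(\nu|\mu_\alpha). \tag{12}$$
As in (2), $\rho(\alpha')\ge\alpha\mu_{\alpha'}(V_\alpha)$. Therefore
$$\rho(\alpha')+\alpha S(\mu_{\alpha'})\ge\Psi(\alpha), \tag{13}$$
and the inequality is strict unless $\mu_{\alpha'}=\mu_\alpha$.

Let $\alpha'<\alpha$. Using (13) in both orders gives
$$\alpha'\,[S(\mu_{\alpha'})-S(\mu_\alpha)]\le\rho(\alpha)-\rho(\alpha')\le\alpha\,[S(\mu_{\alpha'})-S(\mu_\alpha)].$$
The bracket is thus nonnegative, and $\rho(\alpha)\ge\rho(\alpha')$. Equality forces $\mu_\alpha=\mu_{\alpha'}$, so $V_\alpha-V_{\alpha'}$ is constant. Then (9) gives $\alpha V_\alpha=\alpha'V_{\alpha'}$. Both functions are therefore constant, and so is $q$.

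Next we show that $\rho(0+)=\mathscr E^*$. The function $z=e^{-\kappa V_\alpha}$ solves $\mathcal L_0z=\kappa(q-\alpha V_\alpha)z$, whose potential is uniformly bounded. By Harnack's inequality, $V_\alpha-V_\alpha(0)$ is locally bounded, uniformly in $\alpha$. Tightness and (10) then give $\alpha V_\alpha(x)-\rho(\alpha)\to0$. The Abelian inequality $\limsup_{\alpha\downarrow0}\alpha J_\alpha(x,U)\le\mathscr E_x(c,U)$ yields $\rho(0+)\le\mathscr E^*$. The reverse inequality holds by definition.

By (13), $\Psi$ is a minimum of affine functions. It is concave, with $\Psi'(\alpha)=S(\mu_\alpha)$ a.e., so
$$\frac{d}{d\alpha}\,\frac{\Psi(\alpha)-\mathscr E^*}{\alpha}=-\frac{\rho(\alpha)-\mathscr E^*}{\alpha^2}\quad\text{a.e.}$$
Taking $\nu=\mu_0$ in (12) gives $\Psi(\alpha)\le\alpha\mu_0(V_\alpha)\le\mu_0(q)$. Hence $(\Psi-\mathscr E^*)/\alpha\to0$ at infinity.

Letting $\alpha'\downarrow0$ in $\rho(\alpha')\ge\alpha\mu_{\alpha'}(V_\alpha)$ gives $\mathscr E^*\ge\alpha\mu_*(V_\alpha)$. With (12), this yields
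$$S(\mu_\alpha)\le\frac{\Psi(\alpha)-\mathscr E^*}{\alpha}\le S(\mu_*).$$
The middle term is monotone and $S$ is lower semicontinuous, so its limit at zero is $S(\mu_*)$. Integrating and substituting $T=1/\alpha$ proves (11). ∎

### 3.3 Necessity

In this subsection we assume that $\rho$ is nondecreasing for every $q\in C_c^\infty$.

For a bounded measurable vector field $f$, let $\nu[f]$ be the invariant law of $\mathcal L_0+f\cdot\nabla$. If $f_n\rightharpoonup f$, then $\nu[f_n]\to\nu[f]$ in total variation. This follows from the argument for $m_f$ in Lemma 1(iii), with $\mathcal V=1+|x|^2$. For $V$ with bounded gradient, write $\mu^V=\nu[H_p(\cdot,\nabla V)]$.

#### 3.3.1 Reduction to an Inequality Between Invariant Laws

**Lemma 7.** *Let $V$ be smooth and bounded, with bounded gradient. Then $s\mapsto\mu^{sV}(V)$ is nonincreasing on $[0,\infty)$. In particular,*
$$\mu^V(V)\le\mu_0(V). \tag{14}$$

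**Proof.** By rescaling $V$, cutting it off at infinity, and using the continuity of $\nu[\cdot]$, it suffices to prove $\mu^{sV}(V)\le\mu^V(V)$ for $V\in C_c^\infty$ and $s>1$.

Write $\mathcal N(V)=\mathcal L_0V+H(\cdot,\nabla V)$. For large $\alpha$, set
$$q=\alpha V-\mathcal N(V)\in C_c^\infty,\qquad \alpha'=\alpha/s,\qquad r=\mathcal N(sV)-\mathcal N(V).$$
Note that $r$ does not depend on $\alpha$. By Lemma 5, $V_\alpha=V$, and $sV$ is the value function at rate $\alpha'$ for the state cost $q-r$. Thus $z=V_{\alpha'}-sV$ satisfies $\|z\|\le\|r\|/\alpha'$. By (10), the hypothesis $\rho(\alpha')\le\rho(\alpha)$ gives
$$\mu_{\alpha'}(V)\le\mu^V(V)+\|r\|/\alpha .$$

It remains to show that $\mu_{\alpha'}\to\mu^{sV}$ weakly as $\alpha\to\infty$. These laws are tight by (10), because $\|\alpha'V_{\alpha'}-q\|\le\|r\|+\|\mathcal N(V)\|$.

Let $\mathcal L'$ be the generator under $v_{\alpha'}$. Subtracting the two HJB equations at rate $\alpha'$ gives $\mathcal L'z=\alpha'z-r+O(|\nabla z|^2)$. For large $\alpha$, it follows that
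$$\mathcal L'(z^2)\ge\lambda|\nabla z|^2-2\|r\|^2/\alpha'.$$
Since $z$ is bounded, Itô's formula in stationarity gives $\mu_{\alpha'}(|\nabla z|^2)\le C/\alpha'$.

The drift of $\mathcal L'$ differs from $b_0+H_p(\cdot,s\nabla V)$ by $O(|\nabla z|)$. Every limit point of $\mu_{\alpha'}$ therefore solves the stationary equation for the latter drift. By (F2) it equals $\mu^{sV}$. ∎

#### 3.3.2 Analysis of Oscillating Potentials

**Lemma 8.** *We have $H(x,p)=-p\cdot M(x)p$, where $M=\frac12B\,(\nabla^2\ell(0))^{-1}B^{\mathsf T}$.*

**Proof.** Let $\chi,\varphi\in C_c^\infty$, let $\tau$ be smooth and 1-periodic, and let $e\ne0$ be any vector. For $\eta>0$, put $V_n=\eta\varphi+n^{-1}\chi\,\tau(ne\cdot x)$. Then $V_n\to\eta\varphi$ uniformly, and
$$H_p(\cdot,\nabla V_n)\rightharpoonup f_\eta:=\int_0^1H_p\big(\cdot,\ \eta\nabla\varphi+\chi\tau'(y)e\big)\,dy.$$
By (14), $\nu[f_\eta](\varphi)\le\mu_0(\varphi)$. Let $\eta\downarrow0$. The field $f_0$ does not depend on $\varphi$, and $\varphi$ may be replaced by $-\varphi$. Hence $\nu[f_0]=\mu_0$, so $\operatorname{div}(m_0f_0)=0$.

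Now $f_0(x)=Q(x,\chi(x))$, where $Q(x,t)=\int_0^1H_p(x,t\tau'(y)e)\,dy$. The value and gradient of $\chi$ at a point can be prescribed independently. Thus $\partial_tQ=0$, and $Q\equiv Q(\cdot,0)=0$.

We have shown that $\int_0^1H_p(x,\xi(y)e)\,dy=0$ for every smooth periodic $\xi$ of mean zero. Differentiating in $\xi$ along mean-zero directions shows that $H_{pp}(x,\xi(y)e)e$ does not depend on $y$. The choice $\xi(y)=t\sin2\pi y$ gives $H_{pp}(x,te)e=H_{pp}(x,0)e$. Integrating twice in $t$ gives $H(x,e)=\frac12e\cdot H_{pp}(x,0)e$, and $H_{pp}(x,0)=-2M(x)$. ∎

#### 3.3.3 Analysis of Thin Walls

A thin, high ridge in $V$ acts as a reflecting wall, and (14) will force such a wall to be compatible with $\mu_0$. We prove this with a perturbed test function, in the manner of Evans (1989). The resulting identity (18) resembles the skew-symmetry condition of Harrison and Williams (1987).

**Lemma 9.** *There is a function $\kappa\ge0$ such that $M=\kappa a$. Moreover $\mathsf j=0$ on $\{\kappa>0\}$.*

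**Proof.** *Step 1: geometry.* Fix $x_0$ and $p$ with $p\cdot M(x_0)p>0$, and fix a symmetric matrix $Z$. Let
$$\psi(x)=p\cdot(x-x_0)+\tfrac12(x-x_0)\cdot Z(x-x_0).$$
On a small ball $O$ about $x_0$, the function $a_\psi=\nabla\psi\cdot a\nabla\psi$ is bounded away from zero, and
$$k:=2\,\nabla\psi\cdot M\nabla\psi\,/\,a_\psi\in[k_-,k_+]\quad\text{with }k_->0.$$
The field $M\nabla\psi$ is transversal to $\Sigma=\{\psi=0\}\cap O$.

Take any function in $C_c^\infty(\Sigma)$. Extend it to be constant along the flow of $M\nabla\psi$, and multiply by a cutoff in $\psi$. This gives $\gamma\in C_c^\infty(O)$. The function $u=\gamma^4$ satisfies
$$|\nabla u|\le Cu^{3/4},\qquad M\nabla\psi\cdot\nabla u=0\ \text{ when }|\psi|\text{ is small}.$$
We claim that
$$I:=\int_{\{\psi<0\}}\mathcal L_0u\,d\mu_0=0. \tag{15}$$
It suffices to prove $I\ge0$, since the same argument applies to $-\psi$ and $\mu_0(\mathcal L_0u)=0$.

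*Step 2: the wall.* Take $\varphi\in C_c^\infty$ with $\varphi\ge\mathbf 1_{\{\psi<0\}}\mathcal L_0u$ everywhere and $\varphi\ge|\mathcal L_0u|$ when $|\psi|$ is small. The infimum of $\mu_0(\varphi)$ over such functions is $I$.

Let $\chi\in C_c^\infty(O;[0,1])$ equal one near $\operatorname{supp}u$. Let $\omega\in C_c^\infty((-1,1))$ be even and nondecreasing on $(-\infty,0]$, with $\omega(0)=1$. For $\varepsilon,\eta\in(0,1)$, put
$$\omega_\varepsilon(t)=\varepsilon^{-1/2}\omega(t/\varepsilon),\qquad V=\chi\,\omega_\varepsilon(\psi)+\eta\varphi .$$
The first term of $V$ is nonnegative and has $\mu_0$-integral $O(\varepsilon^{1/2})$. So (14) gives
$$\mu^V(\varphi)\le\mu_0(\varphi)+C\varepsilon^{1/2}/\eta. \tag{16}$$

Define
$$\Phi(t)=\frac t\varepsilon+\big(\omega_\varepsilon(t)-\varepsilon^{-1/2}\big)\cdot\begin{cases}k_+,&t\le0,\\ k_-,&t\ge0.\end{cases}$$
This function is $C^1$, and $\Phi'-k\omega_\varepsilon'\ge1/\varepsilon$ for every $k\in[k_-,k_+]$. Let $\xi\in C_c^\infty((-2,2);[0,1])$ equal one on $[-1,1]$, and set
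$$\Theta(t)=\frac{\int_t^\infty\xi(y/\varepsilon)e^{\Phi(y)}\,dy}{\int_{\mathbb R}\xi(y/\varepsilon)e^{\Phi(y)}\,dy}.$$
Then $\Theta\in C^2$, and it decreases from one to zero on $[-2\varepsilon,2\varepsilon]$.

Since $\Phi(0)=0$ and $|\Phi'|\le C\varepsilon^{-3/2}$, the denominator is at least $\varepsilon^{3/2}/C$. We have $\Phi\le2$ on $[-2\varepsilon,2\varepsilon]$, and $\Phi\le2-k_-\varepsilon^{-1/2}$ wherever $\xi'(t/\varepsilon)\ne0$. Hence, uniformly as $\varepsilon\to0$,
$$|\Theta'|\le C\varepsilon^{-3/2},\qquad \Theta''-k\omega_\varepsilon'\Theta'\le-|\Theta'|/\varepsilon+o(1). \tag{17}$$

The generator with invariant law $\mu^V$ is $\mathcal L^V=\mathcal L_0-2M\nabla V\cdot\nabla$. For small $\varepsilon$, the wall does not contribute to $\mathcal L^Vu$, by Step 1. The product rule and (17) give
$$
\begin{aligned}
\mathcal L^V\big(u\,\Theta(\psi)\big)
&=\Theta\,\big(\mathcal L_0u+O(\eta)\big)+u\,a_\psi\,(\Theta''-k\omega_\varepsilon'\Theta')+O\big((u+|\nabla u|)\,|\Theta'|\big)\\
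&\le\varphi+C\eta+|\Theta'|\Big(Cu^{3/4}-\frac{u}{C\varepsilon}\Big)+o(1).
\end{aligned}
$$
The constants do not depend on $\varepsilon$ or $\eta$. The last bracket is at most $C\varepsilon^3$, so its product with $|\Theta'|$ is at most $C\varepsilon^{3/2}$.

The left side has $\mu^V$-integral zero. Integrate, use (16), and let $\varepsilon\to0$ and then $\eta\to0$. This gives $\mu_0(\varphi)\ge0$ and proves (15).

*Step 3: a pointwise identity.* Define
$$\mathcal T(x,p)=ap-\frac{p\cdot ap}{p\cdot Mp}\,Mp,\qquad T(x)=\mathcal T(x,\nabla\psi(x)).$$
Then $T\cdot\nabla\psi=0$ on $O$, and $a\nabla\psi\cdot\nabla u=T\cdot\nabla u$ on $\Sigma$. By (8), (15) and the divergence theorem,
$$\int_\Sigma\big(m_0\,T\cdot\nabla u+u\,\mathsf j\cdot\nabla\psi\big)\frac{dS}{|\nabla\psi|}=0.$$
Since $T\cdot\nabla\psi=0$, the function $\operatorname{div}(um_0T)$ integrates to zero against every smooth function of $\psi$. By the coarea formula, its integral over $\Sigma$ against $dS/|\nabla\psi|$ is zero. Subtracting this integral and concentrating $u$ near $x_0$, we obtain
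$$\mathsf j(x_0)\cdot p=\operatorname{div}(m_0T)(x_0)=\operatorname{div}_x(m_0\mathcal T)(x_0,p)+m_0(x_0)\operatorname{Tr}\big(\partial_p\mathcal T(x_0,p)\,Z\big). \tag{18}$$
As $Z$ is arbitrary, the symmetric part of $\partial_p\mathcal T(x_0,p)$ vanishes.

If $M(x_0)\ne0$, choose $p\ne0$ and $\kappa>0$ with $Mp=\kappa ap$ at $x_0$. This $p$ is a critical point of $p\cdot ap/p\cdot Mp$, so $\partial_p\mathcal T=a-M/\kappa$ there. This matrix is symmetric, hence zero. Thus $M=\kappa a$ everywhere, with $\kappa=0$ where $M=0$. On the open set $\{\kappa>0\}$ we now have $\mathcal T\equiv0$, and (18) gives $\mathsf j=0$. ∎

#### 3.3.4 Analysis of a Variable Ratio

If $\kappa$ varies, the two sides of a ridge push with unequal strength. This moves mass from one side to the other, as in Landauer's (1975) blowtorch effect.

**Lemma 10.** *The function $\kappa$ is constant.*

**Proof.** The function $\kappa=\operatorname{Tr}M/\operatorname{Tr}a$ is smooth, bounded and Lipschitz. Suppose it is not constant. Choose $r\in(\inf\kappa,\sup\kappa)$ with $\mu_0\{\kappa=r\}=0$. Let $\omega\in C_c^\infty((-1,1))$ be a probability density. For $\varepsilon<r/2$, set
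$$F(t)=\int_{-\infty}^{(t-r)/\varepsilon}\omega(y)\,dy+\frac{2r}{\varepsilon}\,\omega\Big(\frac{t-r}\varepsilon\Big),\qquad 
G(t)=\int_0^t2yF'(y)\,dy=2tF(t)-2\int_0^tF(y)\,dy .$$

For $V=F(\kappa)$ we have $2M\nabla V=a\nabla G(\kappa)$. Lemma 9 gives $\mathsf j\cdot\nabla G(\kappa)=0$. The stationary equation then shows that $\mu^{sV}\propto e^{-sG(\kappa)}\mu_0$. Differentiating in Lemma 7 at $s=1$ yields
$$\operatorname{Cov}_{\mu^V}\big(F(\kappa),G(\kappa)\big)\ge0. \tag{19}$$

There are three ranges of $t$ to consider:

- for $t<r-\varepsilon$, $F=G=0$;
- for $t>r+\varepsilon$, $F=1$ and $G=-2r+O(\varepsilon)$;
- for $|t-r|\le\varepsilon$, $F\ge0$ and $rF-C\le G\le3rF$.

Thus $e^{-G}$, $Fe^{-G}$, $Ge^{-G}$ and $FGe^{-G}$ are bounded uniformly in $\varepsilon$. By dominated convergence, the covariance tends to $-2r\vartheta(1-\vartheta)$ as $\varepsilon\to0$, where
$$\vartheta=\frac{e^{2r}\mu_0\{\kappa>r\}}{\mu_0\{\kappa<r\}+e^{2r}\mu_0\{\kappa>r\}}\in(0,1).$$
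This contradicts (19). ∎

### 3.4 The Characterization

**Theorem 11.** *Under (B1)–(B2), the following are equivalent.*

(a) *For every $q\in C_c^\infty$, the average cost of the $\alpha$-optimal feedback is nondecreasing in $\alpha\in(0,\infty)$.*

(b) *For every nonconstant bounded Lipschitz $q$, this cost is strictly increasing in $\alpha$.*

(c) *Condition (R) holds.*

**Proof.** Proposition 6 gives (c)⇒(b), and (b)⇒(a) is immediate. Under (a), Lemmas 8–10 give $H=-\kappa\,p\cdot ap$ with $\kappa$ constant. Since $B\not\equiv0$, we have $\kappa>0$. Lemma 9 then gives $\mathsf j\equiv0$. ∎

## 4. Learning: Average Costs of Policies from Quantized Q-Learning

We return to (A1)–(A5). A *sampled feedback* is a control $U_t=\gamma(X_{ih})$ for $t\in[ih,(i+1)h)$, where $\gamma$ is measurable and $0<h\le1$. Algorithm 1 of Bayraktar et al. (2026) outputs controls of this form. We call a sequence $U^n$ of sampled feedbacks *$\alpha$-consistent* if $J_\alpha(x,U^n)\to V_\alpha(x)$ for a.e. $x$. This is what their discounted analysis asserts under refinement of the time and space grids. We take it as a hypothesis, so the result also covers other learning methods.

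**Lemma 12.** *If $U^n$ is $\alpha$-consistent, then for every $x$, each limit point of $\mathscr E_x(c,U^n)$ equals $\mathscr E(c,v)$ for some $\alpha$-optimal $v$.*

**Proof.** The function $\Delta(x,\zeta)=\mathcal L_\zeta V_\alpha+c-\alpha V_\alpha$ is continuous and nonnegative. By Itô's formula,
$$r_n(x):=J_\alpha(x,U^n)-V_\alpha(x)=\mathbb E_x\int_0^\infty e^{-\alpha t}\Delta(X_t,U^n_t)\,dt.$$
The functions $r_n$ are uniformly bounded and tend to zero a.e.

By (A1) and (A4), the path on $[t-1,t]$ stays in a large ball $\mathscr B$ with probability close to one, uniformly in $n$ and $t\ge1$. Girsanov's theorem, the Cauchy–Schwarz inequality and Aronson's upper bound for the killed driftless process give
$$\mathbb P_x\big(X_t\in E,\ X_{[t-1,t]}\subset\mathscr B\big)\le C_{\mathscr B}\,|E\cap\mathscr B|^{1/2}.$$
Hence $\sup_{t\ge1}\mathbb E_xr_n(X_t)\to0$.

Apply the Markov property at sampling times spaced between one and two units apart. This gives
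$$\frac1T\,\mathbb E_x\int_0^T\Delta(X_t,U^n_t)\,dt\le e^{2\alpha}\Big(\frac{\|r_n\|}T+\sup_{t\ge1}\mathbb E_xr_n(X_t)\Big).$$
Choose $T_n\ge n$ so that the mean state-action occupation measure $\pi_n$ on $[0,T_n]$ satisfies $|\pi_n(c)-\mathscr E_x(c,U^n)|\le1/n$. These measures are tight. Any limit $\pi$ has $\pi(\Delta)=0$, and $\int\mathcal L_\zeta u\,d\pi=0$ for all $u\in C_c^\infty$.

Write $\pi=\mu(dx)\,v(x)(d\zeta)$. By (F2), $\mu$ is the invariant law of $v$ and has a positive density. So $v$ is $\alpha$-optimal by (F1), and $\pi(c)=\mathscr E(c,v)$. ∎

**Theorem 13.** *Assume (A1)–(A5). Let $\alpha_1,\dots,\alpha_N>0$ be distinct, let $y_1,\dots,y_N\ge0$, and let $\varepsilon>0$. There is a bounded Lipschitz state cost $q$ such that, for each $i$, every $\alpha_i$-consistent sequence for $c+q$ satisfies*
$$\limsup_{n\to\infty}\big|\mathscr E_x(c+q,U^n)-\mathscr E^*(c+q)-y_i\big|\le\varepsilon\qquad\text{for all }x.$$

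**Proof.** Apply Theorem 4 to a piecewise linear $g$ with $g(0)=0$ and $g(\alpha_i)=y_i$. Then apply Lemma 12. ∎

## 5. Examples

### 5.1 The Double Well

Consider $dX_t=(X_t-X_t^3+U_t)\,dt+\sigma\,dW_t$ with control cost $R\zeta^2$, as in the first experiment of Bayraktar et al. (2026). With unconstrained actions, (R) holds with $\kappa=1/(2R\sigma^2)$. For every nonconstant bounded Lipschitz state cost, less discounting strictly lowers the average cost. The area in (11) equals $R\sigma^2\operatorname{Ent}(\mu_*|\mu_0)$.

Now restrict the actions to $[-\frac12,\frac12]$, as that experiment does. Clip $x-x^3$ at a large level so that (A1) holds. Then (A4) holds with $\mathcal V(x)=\cosh(\epsilon x)$ for small $\epsilon$. By Theorem 4, the loss curve can now approximate any continuous nonnegative curve starting at zero.

### 5.2 State-Dependent Noise and Rotation

Let $d=1$, $B=1$ and $\ell=R\zeta^2$, under (B1). The uncontrolled process is reversible, so monotonicity holds for all state costs exactly when $\sigma$ is constant.

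Let $d=2$, $\sigma=B=I$, $\ell=|\zeta|^2$ and $b_0(x)=-x+\epsilon(-x_2,x_1)$. Then $\mathsf j=\epsilon(-x_2,x_1)m_0$. Monotonicity holds for all state costs when $\epsilon=0$. For every $\epsilon\ne0$, it fails for some smooth compactly supported state cost.

## 6. Conclusion

With compact actions and uniformly stable dynamics, the loss tends to zero with the discount rate, but its shape along the way is essentially unrestricted. With unconstrained actions, it is monotone for every state cost exactly when the diffusion is reversible and control is priced by relative entropy.

The two negative results differ in one respect. Theorem 4 produces violations at any prescribed rates, however small, whereas the proof of Theorem 11 uses large rates. We do not know whether every unconstrained model that violates (R) also has violations at arbitrarily small rates.
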